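\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}

\title{Exactly Determining the Space of Monostationarity\\ in Dual and Multisite Phosphorylation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a phosphorylation network can act as a switch depends on its reaction rate constants. For dual phosphorylation, Cai, Himmelmann and Ostermann obtained sufficient conditions for monostationarity from covers of a hexagon by circuit polynomials, and left the optimal cover open. We replace these conditions by a closed-form criterion that is necessary and sufficient. We construct an optimal weighted cover explicitly and prove that no finite list of covers with constant weights certifies the entire region. The criterion comes from an exact univariate test for networks with one substrate, one kinase and one phosphatase. For the $n$-site network, we use this test to classify the catalytic constants that force multistationarity and to show that the region of monostationarity is contractible. Finally, for every $n\geq 3$, circuit polynomials fail to certify an open subset of this region.
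\end{abstract}

\section{Introduction}

Under mass-action kinetics, a chemical reaction network (CRN) gives rise to polynomial differential equations. If these have several positive steady states with the same conserved quantities, the network can store a state, which is one of the mechanisms behind cellular decisions \cite{LK}. It is therefore of interest to know which reaction rate constants allow this behavior, called \emph{multistationarity}, and which lead to \emph{monostationarity}.

For many networks, this is a question about the sign of one polynomial on the positive orthant \cite{CFMW}. Since its coefficients are symbolic, a popular tool is the decomposition into \emph{sums of nonnegative circuit polynomials (SONC)} of Iliman and de Wolff \cite{IdW}. Each choice of circuits, or \emph{circuit cover}, produces an explicit sufficient condition for monostationarity.

The standard test case is \emph{dual phosphorylation}. Conradi and Mincheva \cite{CM} settled part of its parameter space through the signs of two functions $a$ and $b$. For the remaining part, Feliu et al.\ \cite{FKWY} gave one sufficient condition from a discriminant, which is exact for $a=0$, and one from a circuit cover. They also determined the boundary of the region of monostationarity, in parametric form. Cai, Himmelmann and Ostermann \cite{CHO} classified the 16 pure covers, compared them by sampling and derived four further sufficient conditions. They left open the problem of finding a weighted cover that captures the entire region. General theory shows that such a cover exists for each parameter vector \cite{Wang}, and that the threshold of nonnegativity lies on a discriminant and can be computed by path tracking \cite{FFT}.

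Less is known for $n\geq 3$ sites. Feliu et al.\ \cite{FKWYn} reduced the problem to a bivariate polynomial, gave sufficient conditions for each of the two behaviors and proved that both regions are path connected. Their conditions leave part of the parameter space undecided. For connectivity when the total amounts are included as parameters, see \cite{KT}.

In this article, we give exact answers in both settings. Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:univariate}, we characterize monostationarity by two inequalities in one variable, for arbitrary binding mechanisms and any number of sites. Our main result, Theorem~\ref{thm:main}, eliminates this variable for dual phosphorylation. It turns the sufficient conditions of \cite[Thm.~3.2]{CHO} and \cite[Thms.~3.1, 3.5]{FKWY} into an equivalence which, unlike the parametrization in \cite[Thm.~4.4]{FKWY}, is checked by substituting the rate constants. Section~\ref{sec:best} provides an optimal weighted cover, and Section~\ref{sec:comparison} measures what fixed covers lose. In Section~\ref{sec:nsite}, we classify the catalytic constants of the $n$-site network, strengthen the path connectedness of its region of monostationarity to contractibility, and show that SONC certificates are incomplete from three sites on. None of the proofs depends on machine computation.

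\section{Preliminaries}\label{sec:prelim}

We first describe the networks and the certificates. For dual phosphorylation, our notation agrees with \cite{CHO}.

\subsection{Chemical Reaction Networks}

A \emph{two-enzyme network} has as species a kinase $E$, a phosphatase $F$, finitely many substrate forms $S_i$, and two disjoint nonempty finite sets $\mathcal I_E,\mathcal I_F$ of intermediates. Each reaction has one of the forms
\[
S_i+E\to I,\qquad I\to I',\qquad I\to S_j+E\qquad (I,I'\in\mathcal I_E),
\]
or the analogous form for $F$ and $\mathcal I_F$. Erasing the enzymes leaves a digraph on the substrate forms and intermediates, which we require to be strongly connected. This class includes sequential, random-order, distributive and processive mechanisms.

The total amounts $E_\tot,F_\tot,S_\tot$ of the enzymes and the substrate, free or bound, are conserved. For given positive rate constants, the network is \emph{monostationary} if no two distinct positive steady states have the same total amounts, and \emph{multistationary} otherwise.

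We recall the parametrization of steady states due to Thomson and Gunawardena \cite{TG}. Let $e,f$ be the concentrations of the free enzymes and $u=e/f$. After division by $f$, the steady state equations of the $S_i$ and the intermediates say that $([S_i],[I]/f)$ lies in the kernel of the Laplacian of the digraph. Its edges are labeled by their rate constants, multiplied by $u$ for the reactions that bind $E$. By the Matrix-Tree Theorem, the kernel is spanned by a vector $\pi(u)$ of polynomials that are positive for $u>0$. The equations for $e$ and $f$ then hold by conservation. Writing $([S_i],[I]/f)=s\,\pi(u)$, the positive steady states thus correspond bijectively to the points $(u,s,f)\in\R^3_{>0}$, and
\begin{equation}\label{eq:totals}
E_\tot=e(1+sA),\qquad F_\tot=f(1+sB),\qquad S_\tot=s(C+eA+fB).
\end{equation}
Here $A=u^{-1}\sum_{I\in\mathcal I_E}\pi_I$, $B=\sum_{I\in\mathcal I_F}\pi_I$ and $C=\sum_i\pi_{S_i}$ are functions of $u$.

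Our main example is the \emph{$n$-site network}, where $n\geq2$, with reactions
\[
S_i+E\rightleftharpoons ES_i\to S_{i+1}+E,\qquad S_{i+1}+F\rightleftharpoons FS_{i+1}\to S_i+F\qquad(0\leq i<n).
\]
The rate constants $k_i^E,k_i^F$ of the irreversible reactions are the \emph{catalytic constants}, and we put $r_i=k_i^F/k_i^E$. The \emph{Michaelis--Menten constant} $K_i^E$ or $K_i^F$ of a step is the sum of its unbinding and catalytic constants, divided by its binding constant. The steady state equations amount to $K_i^E[ES_i]=e[S_i]$, $K_i^F[FS_{i+1}]=f[S_{i+1}]$ and $k_i^E[ES_i]=k_i^F[FS_{i+1}]$. Hence we may take
\begin{equation}\label{eq:ABC}
\begin{gathered}
A=\sum_{i=0}^{n-1}a_iu^i,\qquad B=\sum_{i=0}^{n-1}b_iu^{i+1},\qquad C=\sum_{i=0}^{n}c_iu^i,\\
a_i=c_i/K_i^E,\qquad b_i=a_i/r_i,\qquad c_{i+1}=K_i^Fb_i,
\end{gathered}
\end{equation}
where $c_0>0$ is an arbitrary normalization. Solving for $K_i^E,K_i^F,r_i$ shows that every choice of positive coefficients $a_i,b_i,c_i$ occurs.

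\subsection{Sums of Nonnegative Circuit Polynomials}

Throughout, nonnegativity refers to the positive orthant. A \emph{circuit polynomial} has the form $c_mx^m+\sum_\alpha c_\alpha x^\alpha$, where the $\alpha$ are the vertices of a simplex, $c_\alpha>0$, and $m$ has positive barycentric coordinates $\lambda_\alpha$ in this simplex. By the weighted arithmetic-geometric mean inequality, its \emph{circuit number} satisfies
\begin{equation}\label{eq:circuit}
\Theta:=\prod_\alpha(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}=\min_{x>0}\sum_\alpha c_\alpha x^{\alpha-m}.
\end{equation}
The minimum is attained exactly where the summands are proportional to the $\lambda_\alpha$. In particular, the polynomial is nonnegative if and only if $-c_m\leq\Theta$; see \cite[Thm.~3.8]{IdW}. A polynomial is \emph{SONC} if it is a sum of nonnegative circuit polynomials and monomials with positive coefficients.

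\subsection{Monostationarity and Circuit Covers}

Dual phosphorylation is the case $n=2$. We write
\begin{gather*}
\eta=(K_1,K_2,K_3,K_4,\kappa_3,\kappa_6,\kappa_9,\kappa_{12})=(K_0^E,K_0^F,K_1^E,K_1^F,k_0^E,k_0^F,k_1^E,k_1^F),\\
a(\eta)=\kappa_3\kappa_{12}-\kappa_6\kappa_9,\qquad b(\eta)=(K_2+K_3)\kappa_3\kappa_{12}-(K_1+K_4)\kappa_6\kappa_9 .
\end{gather*}
The network is multistationary if $a(\eta)<0$ and monostationary if $a(\eta),b(\eta)\geq0$ \cite{CM}. For $a(\eta)>0>b(\eta)$, the articles \cite{FKWY,CHO} certify monostationarity through the nonnegativity of
\begin{align*}
p_{\eta,H}={}&\big(K_2K_4\kappa_3\kappa_9x_1^2+K_2K_3\kappa_3\kappa_{12}x_1+K_1K_3\kappa_6\kappa_{12}\big)\big(K_2\kappa_3a(\eta)x_1^2x_3^2+K_1^2K_3\kappa_6^2\kappa_{12}\big)\\
&+K_1\kappa_6x_3\big(K_2^2K_4\kappa_3^2\kappa_9^2x_1^4+2K_2K_3K_4\kappa_3^2\kappa_9\kappa_{12}x_1^3+K_2K_3\kappa_3\kappa_{12}b(\eta)x_1^2\\
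&\hspace{22mm}+2K_1K_2K_3\kappa_3\kappa_6\kappa_{12}^2x_1+K_1K_3^2\kappa_6^2\kappa_{12}^2\big).
\end{align*}
Its Newton polytope is a hexagon $H$ with center $m=(2,1)$. Define $Q$, a sum of ten positive terms, by
\begin{equation}\label{eq:Qdef}
p_{\eta,H}=K_1K_2K_3\kappa_3\kappa_6\kappa_{12}\,x_1^2x_3\,\big(b(\eta)+Q\big).
\end{equation}
A \emph{weighted cover} $\mathcal C$ is a finite decomposition $Q=\sum_jQ_j$, in which each $Q_j$ consists of positive fractions, the \emph{weights}, of some terms of $Q$. The exponents of $Q_j$ must be the vertices of a simplex with the origin in its relative interior. The cover is \emph{pure} if all weights are $1$. By \eqref{eq:circuit}, its sum of circuit numbers is $\Theta_{\mathcal C}=\sum_j\min Q_j\leq\min Q$. We say that $\mathcal C$ \emph{certifies} $\eta$ if $-b(\eta)\leq\Theta_{\mathcal C}(\eta)$.

The pure covers are labeled $\CC(1),\dots,\CC(16)$ in \cite{CHO}. The condition of \cite[Thm.~3.5]{FKWY} belongs to $\CC(9)$, and those of \cite[Thm.~3.2]{CHO} belong to $\CC(4)$, $\CC(10)$, $\CC(12)$ and $\CC(15)$.

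\section{Results}

Instead of choosing a cover first, we compute the exact threshold and then read off a cover that attains it. The first step works for all two-enzyme networks.

\subsection{A Univariate Criterion}\label{sec:univariate}

Let a dot denote the operator $u\,\frac{d}{du}$, and define
\begin{equation}\label{eq:VL}
\begin{gathered}
V=AB+\dot AB-A\dot B,\qquad L_U=U(A+\dot A+B-\dot B)-\dot U(A-B),\\
L=L_C,\qquad P(u,s)=C+sL+s^2CV,
\end{gathered}
\end{equation}
where $U$ is any differentiable function of $u$. We will use the identities
\begin{equation}\label{eq:ident}
L_A=A^2+V,\qquad L_B=B^2+V,\qquad \dot\psi=uV/B^2\quad\text{for }\psi=uA/B .
\end{equation}
For the $n$-site network, $P$ is the hexagonal face polynomial of \cite[\S3]{FKWYn}, and the reduction of the problem to $P$ goes back to that article. The use of the sign of a Jacobian follows \cite{CM,CFMW}. We give a direct proof that covers every mechanism and includes the boundary cases.

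\begin{thm}\label{thm:univariate}
For a two-enzyme network with given rate constants, the following are equivalent:
\begin{enumerate}
\item[(i)] the network is monostationary;
\item[(ii)] $P$ is nonnegative;
\item[(iii)] $V(u)\geq0$ and $G(u):=L(u)+2C(u)\sqrt{V(u)}\geq0$ for all $u>0$.
\end{enumerate}
\end{thm}

\begin{proof}
If $V(u)<0$, then $P(u,s)<0$ for large $s$. If $V(u)\geq0$, then $\inf_{s>0}P(u,s)/s=G(u)$. Hence (ii) and (iii) are equivalent.

By \eqref{eq:totals}, we may use $x=\log u$, $y=\log s$ and $F_\tot$ as coordinates on the positive steady states. Put
\[
R=\log(E_\tot/F_\tot)=x+\log(1+sA)-\log(1+sB).
\]
Statement (i) says that $\Phi:(x,y,F_\tot)\mapsto(R,S_\tot,F_\tot)$ is injective on $\R^2\times\R_{>0}$. Its Jacobian determinant is $\partial S_\tot$, where $\partial$ is the derivation $R_x\partial_y-R_y\partial_x$. With $D=(1+sA)(1+sB)$, we have
\[
DR_x=1+s(A+\dot A+B-\dot B)+s^2V,\qquad DR_y=s(A-B).
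\]
Therefore $(D/s)\,\partial(sU)=U+sL_U+s^2UV$. For $U=C$ this is $P$, and for $U\in\{A,B\}$ it is $(1+sU)(U+sV)$ by \eqref{eq:ident}. Now
\[
S_\tot=sC+E_\tot\frac{sA}{1+sA}+F_\tot\frac{sB}{1+sB}
\]
and $\partial E_\tot=\partial F_\tot=0$. Thus the determinant has the sign of
\begin{equation}\label{eq:J}
J:=(D/s)\,\partial S_\tot=P+e(A+sV)+f(B+sV).
\end{equation}

Suppose that (ii) fails. Choosing $(u,s)$ with $P<0$ and then $f$ small gives $J<0$. On the other hand, $J>0$ for fixed $u,f$ and small $s$. An injective continuous map from a connected open subset of $\R^3$ to $\R^3$ has constant local degree, so its Jacobian determinant cannot take both signs. Hence (i) fails.

Suppose that (ii) and (iii) hold. Then $J>0$ everywhere, and $\psi$ is nondecreasing. Fix $E_\tot$ and $F_\tot$, and put $q=E_\tot/F_\tot$. The steady states with these totals are the solutions $(u,s)\in\R^2_{>0}$ of $R=\log q$, that is, of
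\[
sB(u)\,(\psi(u)-q)=q-u.
\]
If $\psi(q)=q$, the monotonicity of $\psi$ shows that they form the ray $u=q$. If $\psi(q)>q$, they form the graph of a smooth function $s(u)$ over the interval $\{u<q:\psi(u)>q\}$. If $\psi(q)<q$, the same holds over the interval $\{u>q:\psi(u)<q\}$. In each case we obtain a connected smooth curve. Since $J>0$, the differentials of $R$ and $S_\tot$ in $(x,y)$ are linearly independent. So $S_\tot$ is strictly monotone along the curve, which proves (i).
\end{proof}

Condition (iii) fails exactly if some $u>0$ satisfies $V<0$, or both $L<0$ and $L^2>4C^2V$. For rational rate constants, this is decided exactly by univariate Sturm--Tarski sign determination \cite{BPR}.

\subsection{A Necessary and Sufficient Condition for Monostationarity}

For dual phosphorylation, $\sqrt V$ is a monomial, which allows us to eliminate $u$ as well. Put
\[
\rho=\sqrt{\frac{\kappa_3\kappa_{12}}{\kappa_6\kappa_9}},\qquad \gamma=\sqrt{\frac{K_3}{K_2}},\qquad g=\sqrt[4]{\frac{K_4}{K_1}},\qquad \nu=\kappa_6\kappa_9\sqrt{K_1K_4}.
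\]
If $a(\eta)\geq0$, or equivalently $\rho\geq1$, also put $\sigma=\sqrt{\rho^2-1}$, $\omega=\sqrt{K_2K_3\kappa_3\kappa_{12}\,a(\eta)}$ and
\begin{equation}\label{eq:XYZ}
X=(\rho\gamma+\sigma)\,g,\qquad Y=\frac{\rho/\gamma+\sigma}{g},\qquad Z=\max\Big\{0,\frac{-b(\eta)-2\omega}{\nu}\Big\}.
\end{equation}
Note that $XY\geq\rho^2\geq1$. The function
\[
h(t)=t^2+2Xt+2Yt^{-1}+t^{-2}
\]
is strictly convex and coercive in $\log t$. So it has a unique positive critical point $\tau$, namely the positive root of $t^4+Xt^3-Yt-1$. Its minimum over $t>0$ is $\mu=h(\tau)>0$, and we define
\[
\Theta^*=2\omega+\nu\mu .
\]

\begin{thm}\label{thm:main}
The dual phosphorylation network is monostationary if and only if $a(\eta)\geq0$ and
\begin{equation}\label{eq:main}
\big(Z^2-12(XY-1)\big)^3\ \leq\ \big(Z^3-18(XY+2)Z-54(X^2+Y^2)\big)^2 .
\end{equation}
For $a(\eta)\geq0$, inequality \eqref{eq:main} is equivalent to $-b(\eta)\leq\Theta^*$.
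\end{thm}

\begin{proof}
Take $c_0=K_1$ in \eqref{eq:ABC}, so that $b_1=K_2\kappa_3\kappa_9/(K_3\kappa_6\kappa_{12})$. With $v=\sqrt{b_1}\,u$ and $M=\rho\sqrt{K_2K_3}$, we get
\[
A=1+(\rho/\gamma)v,\qquad B=\rho\gamma v+v^2,\qquad C=K_1+Mv+K_4v^2 .
\]
We substitute into \eqref{eq:VL} and use $M\rho(\gamma+\gamma^{-1})-K_1-K_4=b(\eta)/(\kappa_6\kappa_9)$. This yields
\begin{equation}\label{eq:dualVL}
V=(\rho^2-1)v^2,\qquad L=K_4v^4+2\rho\gamma K_4v^3+\frac{b(\eta)}{\kappa_6\kappa_9}v^2+\frac{2\rho}{\gamma}K_1v+K_1 .
\end{equation}
Thus $V\geq0$ if and only if $a(\eta)\geq0$. In that case $G=L+2\sigma vC$, and $\kappa_6\kappa_9\sigma M=\omega$ gives
\[
\kappa_6\kappa_9\,G/v^2=b(\eta)+2\omega+\nu\,h(gv).
\]
By Theorem~\ref{thm:univariate}, monostationarity is then equivalent to $-b(\eta)\leq\Theta^*$, that is, to $Z\leq\mu$.

It remains to show that $Z\leq\mu$ is equivalent to \eqref{eq:main}. By the classical expression of the discriminant through the two invariants of a quartic, the polynomial
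\[
t^2(h(t)-z)=t^4+2Xt^3-zt^2+2Yt+1
\]
has discriminant $\frac4{27}\Delta(z)$, where
\[
\Delta(z)=\big(z^2-12(XY-1)\big)^3-\big(z^3-18(XY+2)z-54(X^2+Y^2)\big)^2 .
\]
In particular, $\Delta(\mu)=0$. We claim that $\Delta$ has no other nonnegative zero. Let $z\geq0$, and let $t_0$ be a multiple root of the quartic, so that $t_0\neq0$, $h(t_0)=z$ and $h'(t_0)=0$.

If $t_0$ is not real, the quartic equals $(t^2+Xt+|t_0|^2)^2$. Its coefficient of $t^2$ is then positive, contrary to $z\geq0$. If $t_0=-\theta<0$, the equation $h'(t_0)=0$ reads
\[
\theta^2-X\theta=\theta^{-2}-Y\theta^{-1}=:d_0 .
\]
If $d_0$ were positive, then $X<\theta$ and $Y<\theta^{-1}$, contrary to $XY\geq1$. So $d_0\leq0$ and $z=2d_0-X\theta-Y\theta^{-1}<0$, which is again a contradiction. Hence $t_0=\tau$ and $z=\mu$.

Finally, $\Delta(0)<0$ because $XY\geq1$, and the leading term of $\Delta$ is $108z^4$. So $\Delta(z)$ has the sign of $z-\mu$ for all $z\geq0$.
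\end{proof}

The idea of using a quartic discriminant is taken from \cite[Thm.~3.1]{FKWY}, where it is applied to $L$ alone. The additional term $2\sigma vC$ makes the condition exact for $a(\eta)>0$.

\subsection{The Best Weighted Cover}\label{sec:best}

In this and the next subsection, we assume $a(\eta)>0$. Split $X=X_1+X_2$ and $Y=Y_1+Y_2$ into
\[
X_1=\rho\gamma g,\qquad X_2=\sigma g,\qquad Y_1=\rho/(\gamma g),\qquad Y_2=\sigma/g .
\]
Comparing coefficients with \eqref{eq:dualVL} shows that $p_{\eta,H}=K_1^2K_3^2\kappa_6^3\kappa_{12}^2\,P(u,s)$ for $x_1=u$ and $x_3=K_1s$. In the variables $t=gv$ and $w=\sigma vs$, definition \eqref{eq:Qdef} becomes
\begin{equation}\label{eq:Q}
Q=\omega(w+w^{-1})+\nu\big(t^2+t^{-2}+X_1\xi_1+X_2\xi_2+Y_1\zeta_1+Y_2\zeta_2\big),
\end{equation}
where
\[
\xi_1=2t,\qquad \xi_2=t(w+w^{-1}),\qquad \zeta_1=2t^{-1},\qquad \zeta_2=t^{-1}(w+w^{-1}).
\]
The point $(i,j)$ of $H$ now corresponds to $t^{i-j-1}w^{j-1}$. This invertible monomial substitution preserves covers and their circuit numbers, and $\min Q=Q(\tau,1)=\Theta^*$.

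For $i,j\in\{1,2\}$, consider the grouping
\[
Q=\omega(w+w^{-1})+\nu(X_i\xi_i+Y_j\zeta_j)+\nu(t^{-2}+X_{3-i}\xi_{3-i})+\nu(t^2+Y_{3-j}\zeta_{3-j}).
\]
Each bracket is supported on a segment or a triangle around the origin, except that a combination of $\xi_2$ and $\zeta_2$ is supported on a square. We always split this square into its two diagonals. We obtain four pure covers, with sums of circuit numbers
\begin{equation}\label{eq:T}
\Theta_{ij}=2\omega+\nu T_{ij},\qquad T_{ij}=4\sqrt{X_iY_j}+3X_{3-i}^{2/3}+3Y_{3-j}^{2/3}.
\end{equation}
For $(i,j)=(1,1),(1,2),(2,1),(2,2)$, these are $\CC(9)$, $\CC(10)$, $\CC(12)$ and $\CC(15)$, the four covers that perform best in the experiments of \cite{CHO}. It is suggested in \cite[\S3.6]{CHO} that an optimal cover combines these four and $\CC(4)$. We confirm this, without using $\CC(4)$.

\begin{thm}\label{thm:cover}
The number $d=X\tau-\tau^{-2}$ is positive, and
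\begin{equation}\label{eq:cover}
\begin{split}
Q={}&\omega(w+w^{-1})+\nu\sum_{i=1}^2\frac{X_i}{X}\big(t^{-2}+\tau^{-3}\xi_i\big)+\nu\sum_{j=1}^2\frac{Y_j}{Y}\big(t^2+\tau^3\zeta_j\big)\\
&+\nu d\sum_{i,j=1}^2\frac{X_iY_j}{XY}\big(\tau^{-1}\xi_i+\tau\zeta_j\big)
\end{split}
\end{equation}
is a weighted cover by the ten circuits occurring in $\CC(9)$, $\CC(10)$, $\CC(12)$ and $\CC(15)$. Its sum of circuit numbers is $\Theta^*$. Hence it certifies $\eta$ if and only if the network is monostationary.
\end{thm}

\begin{proof}
The equation $h'(\tau)=0$ says that also $d=Y\tau^{-1}-\tau^2$. Therefore
\begin{equation}\label{eq:d}
X=\tau^{-3}+d\tau^{-1},\qquad Y=\tau^3+d\tau,\qquad \mu=3\tau^{-2}+3\tau^2+4d .
\end{equation}
If $d\leq0$, then $XY\leq1$, contrary to $XY\geq\rho^2>1$. By \eqref{eq:d}, the coefficients of $\xi_i$ and $\zeta_j$ in \eqref{eq:cover} are $\nu X_i$ and $\nu Y_j$, and those of $t^{\pm2}$ are $\nu$. So \eqref{eq:cover} agrees with \eqref{eq:Q}.

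Every bracket in \eqref{eq:cover} is minimal at $(t,w)=(\tau,1)$, and so is each of the two diagonals of $\tau^{-1}\xi_2+\tau\zeta_2$. The four types of brackets have minima $2$, $3\tau^{-2}$, $3\tau^2$ and $4$. The circuit numbers thus add up to $2\omega+\nu(3\tau^{-2}+3\tau^2+4d)=\Theta^*$, and Theorem~\ref{thm:main} gives the last claim.
\end{proof}

\subsection{Comparison with the Pure Covers}\label{sec:comparison}

The cover $\CC(4)$ differs from $\CC(15)$ in replacing the contribution $4\nu\sigma+2\omega$ by $4\sqrt{2\nu\sigma\omega}$, which is not larger. So the conditions of \cite[Thm.~3.2]{CHO} and \cite[Thm.~3.5]{FKWY} together amount to $-b(\eta)\leq\max\Theta_{ij}$. We first exhibit a point that they miss.

\begin{eg}
Let $\eta=(1,4,4,1296,13,5,5,13)$. Then $\rho=13/5$, $\sigma=12/5$, $\gamma=1$ and $g=6$, so that $X=30$, $Y=5/6$ and $Z=1193/36$. The left side of \eqref{eq:main} is less than $811^3$, and the right side exceeds $28000^2>811^3$. Hence the network is monostationary. However, $X_2<X_1=78/5$ and $Y_2<Y_1=13/30$ give
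\[
T_{ij}<4\sqrt{X_1Y_1}+3X_1^{2/3}+3Y_1^{2/3}<10.4+18.75+1.8<Z,
\]
so none of the five conditions holds.
\end{eg}

The weights in \eqref{eq:cover} depend on $\eta$. The next theorem shows that this is unavoidable, and bounds the gap between the thresholds.

\begin{thm}\label{thm:fixed}
\begin{enumerate}
\item[(i)] For every finite list of covers whose weights do not depend on $\eta$, there is a nonempty open set of monostationary parameters with $a(\eta)>0>b(\eta)$ that no cover in the list certifies. In particular, this applies to the list of all 16 pure covers.
\item[(ii)] We have $\max\Theta_{ij}\leq\Theta^*<2\max\Theta_{ij}$. The constant $2$ in this inequality is optimal, even under the restriction $b(\eta)<0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The quantities $\tau,\mu,Y_1,Y_2$ are real analytic functions of $(\sigma,\gamma,g)\in\R^3_{>0}$. Suppose that $\Theta_{\mathcal C}(\eta)=\Theta^*(\eta)$ for a cover $\mathcal C$ in the list. Then each of its summands $Q_j$ is minimal at $(\tau,1)$, where the terms of $Q_j$ must be proportional to the barycentric coordinates. A summand that contains $t^2$ also contains a term with a negative power of $t$. Comparing these two terms in \eqref{eq:Q}, we see that one of the functions
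\[
\tau,\qquad \tau^3/Y_1,\qquad \tau^3/Y_2
\]
takes a value determined by $\mathcal C$ alone. None of them is constant: $\tau=1$ holds exactly if $X=Y$, and for $\gamma=g=1$ the other two equal $1/\rho$ and $1/\sigma$. So outside a null set of triples $(\sigma,\gamma,g)$, all covers in the list satisfy $\Theta_{\mathcal C}<\Theta^*$.

The open set of triples with $g^2+g^{-2}>\mu$ is nonempty, since $\mu\leq h(1)=O(g)$ as $g\to\infty$ with $\sigma,\gamma$ fixed. Pick a triple in this set and outside the null set. Scaling $K_2$ and $K_3$ by a common factor preserves the triple and gives $\eps=M/\sqrt{K_1K_4}$ any positive value. We have
\[
\frac{-b(\eta)-\Theta^*}{\nu}=g^2+g^{-2}-\mu-\eps\,(\rho\gamma+\rho/\gamma+2\sigma).
\]
This vanishes for some $\eps_0>0$. For $\eps$ slightly larger than $\eps_0$, continuity gives $0<\Theta_{\mathcal C}<-b(\eta)<\Theta^*$ for all $\mathcal C$ in the list. These inequalities define the required open set.

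(ii) The first inequality holds for every cover. For the second, we claim that for $0<x\leq X$ there are $\theta_1,\theta_2\geq0$ with $\theta_1+\theta_2=1$ and
\[
\sum_i\theta_i\sqrt{X_i}\geq\sqrt{(X-x)/2},\qquad \sum_i\theta_iX_{3-i}^{2/3}>x^{2/3}/2 .
\]
By homogeneity and symmetry, assume $X=1$ and $X_1\geq1/2$. Take $\theta_2=x^{2/3}/2\leq\theta_1$. The second sum is at least $\theta_2(X_1^{2/3}+X_2^{2/3})>\theta_2$. The first sum is concave in $X_1\in[1/2,1]$, hence at least $\min\{2^{-1/2},\theta_1\}$. Moreover, $\theta_1\geq1-\sqrt x/2\geq\sqrt{(1-x)/2}$ by the Cauchy--Schwarz inequality. This proves the claim.

Apply it with $x=\tau^{-3}$, and apply it to $Y_1,Y_2$ and $\tau^3$ to obtain weights $\theta_j'$. By \eqref{eq:T} and \eqref{eq:d},
\[
\max T_{ij}\geq\sum_{i,j}\theta_i\theta_j'T_{ij}>2d+\tfrac32\tau^{-2}+\tfrac32\tau^2=\mu/2 .
\]
Hence $\Theta^*<2\max\Theta_{ij}$. For optimality, let $K_1=K_4=1$, $K_2=K_3=\rho^{-3}$ and $\rho\to\infty$. Then eventually $b(\eta)<0$, while $\omega/\nu\to0$, $\mu=2+4(\rho+\sigma)\sim8\rho$ and $T_{ij}\sim4\rho$.
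\end{proof}

\subsection{More Than Two Sites}\label{sec:nsite}

We return to the $n$-site network, for which \eqref{eq:ABC} and \eqref{eq:VL} give
\begin{equation}\label{eq:nVL}
\begin{split}
V&=\sum_{p<q}(q-p)(r_q-r_p)\,b_pb_q\,u^{p+q+1},\\
L&=\sum_{i,j}(1+i-j)\,a_ic_j\,u^{i+j}+\sum_{i,j}(j-i)\,b_ic_j\,u^{i+j+1}.
\end{split}
\end{equation}
Let $\mathcal M\subset\R^{3n+1}_{>0}$ be the set of coefficient vectors of triples $(A,B,C)$ that satisfy Theorem~\ref{thm:univariate}(iii). Observe that $V$ is linear in $A$ and that $G$ is linear in $C$. Moreover, the polynomial $A+B$ is an admissible choice of $C$, and by \eqref{eq:ident},
\begin{equation}\label{eq:center}
V\geq0\ \text{ and }\ C=A+B\quad\Longrightarrow\quad G=(A+\sqrt V)^2+(B+\sqrt V)^2>0 .
\end{equation}

For $n=2$, the catalytic constants alone force multistationarity exactly if $r_1<r_0$ \cite{CM}. For general $n$, each of $r_1<r_0$ and $r_{n-1}<r_{n-2}$ suffices, by the vertex criterion of \cite[Thm.~4.1]{FKWYn}. The complete classification is as follows.

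\begin{thm}\label{thm:catalytic}
Fix the catalytic constants of the $n$-site network. The network is monostationary for some choice of the remaining rate constants if and only if either all $r_i$ are equal, or $r_0<r_{n-1}$ and both the first and the last nonzero difference $r_{i+1}-r_i$ are positive.
\end{thm}

\begin{proof}
The positive coefficients of $B$ and $C$ can be chosen freely, and then $a_i=r_ib_i$. By \eqref{eq:center}, the question is whether $V\geq0$ for some positive $b_0,\dots,b_N$, where $N=n-1$. If all $r_i$ are equal, then $V=0$. Otherwise, let $i$ be the least index with $r_i\neq r_0$, and let $j$ be the greatest index with $r_j\neq r_N$. The stated conditions read $r_0<r_N$, $r_0<r_i$ and $r_j<r_N$.

A nonzero summand of $V$ in \eqref{eq:nVL} has $q\geq i$ and $p\leq j$. So $(p,q)=(0,i)$ gives the unique summand of lowest degree, and $(j,N)$ gives the unique summand of highest degree.

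If $V\geq0$, both of these summands are positive. Furthermore, $\psi=uA/B$ is then nondecreasing and nonconstant, with limits $r_0$ at $0$ and $r_N$ at $\infty$. So all three conditions hold.

Conversely, assume the three conditions. Set $b_0=b_N=1$ and all other $b_p$ equal to $\eps\in(0,1]$. The summands $(0,i)$, $(0,N)$ and $(j,N)$ are positive, and every negative summand contains a factor $\eps$. So there are $c,c'>0$, independent of $\eps$, with
\[
V/u\ \geq\ c\,u^N+\eps\Big(c\,u^i+c\,u^{j+N}-c'\sum_{i<l<j+N}u^l\Big).
\]
The bracket is positive outside a compact subinterval of $(0,\infty)$. On this subinterval, $c\,u^N$ dominates for small $\eps$.
\end{proof}

The same observations describe the shape of the region.

\begin{thm}\label{thm:shape}
The monostationary rate constants of the $n$-site network form a contractible subset of $\R^{6n}_{>0}$. The interior of this subset is dense in it, and the same is true for $\mathcal M$.
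\end{thm}

\begin{proof}
The coefficients in \eqref{eq:ABC} with $c_0=1$, the $k_i^E$ and the $2n$ unbinding constants are global coordinates on $\R^{6n}_{>0}$. Since $\mathcal M$ is invariant under positive scaling, it suffices to prove both claims for $\mathcal M$.

We contract $\mathcal M$ by three linear homotopies. First move $C$ to $A+B$. Next move $A$ to $B/u$, keeping $C=A+B$; this scales $V$ down to $0$. Finally move $B$ to $u+\dots+u^n$, keeping $A=B/u$ and $C=A+B$. By \eqref{eq:center} and the linearity of $G$ in $C$, all three homotopies stay in $\mathcal M$.

For density, take a point of $\mathcal M$ and add a small positive multiple of $A+B$ to $C$. Now $G>0$ on $(0,\infty)$. The function $G/(1+u)^{2n}$ extends to $[0,\infty]$ with positive end values $a_0c_0$ and $b_{n-1}c_n$. It is jointly continuous in $u$ and the coefficients, as long as $V\geq0$. So it stays positive under small perturbations that keep $V\geq0$. Replace each $a_i$ by $a_i+\eps\,i\,b_i$ with $\eps>0$ small. This adds $\eps\sum_{p<q}(q-p)^2b_pb_qu^{p+q+1}$ to $V$, which makes $V/(u^2(1+u)^{2n-4})$ positive on $[0,\infty]$. Both strict inequalities persist in a neighborhood, so the new point is interior.
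\end{proof}

For two sites, $P$ is SONC whenever the network is monostationary \cite{Wang}, and Theorem~\ref{thm:cover} makes the decomposition explicit for $a(\eta)>0$. For more sites, SONC decompositions of $P$ are the basis of the sufficient conditions in \cite[\S5]{FKWYn}. We show that no choice of circuits and weights makes this method complete, even if the choice depends on the parameters. The obstruction is an element of the dual SONC cone, whose general description is due to Dressler, Naumann and Theobald \cite{DNT}.

\begin{thm}\label{thm:nosonc}
For every $n\geq3$, there is a nonempty open set of rate constants for which the $n$-site network is monostationary, but $P$ is not SONC.
\end{thm}

\begin{proof}
Define a linear functional on polynomials by
\[
\Lambda(u^is^j)=y_{(i,j)}:=2^{\max\{2i-7j+3,\ 5i-10j-3\}} .
\]
Since $\log y$ is convex, every nonnegative circuit polynomial satisfies
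\[
\sum_\alpha c_\alpha y_\alpha\ \geq\ \Theta\prod_\alpha y_\alpha^{\lambda_\alpha}\ \geq\ \Theta\,y_m\ \geq\ -c_my_m .
\]
So $\Lambda$ is nonnegative on all SONC polynomials.

Let $n=3$ and $\delta=2^{-11}$. For small $\eps>0$, take
\[
A=\eps+u+\eps u^2,\qquad B=4\eps^2u+\eps u^2+\eps^3u^3,\qquad C=\eps+\eps^2u+u^2+(4-\delta)\eps u^3 .
\]
By \eqref{eq:nVL}, we have $V=\eps^2u^2\big(3+2\eps(4-\eps)u+(1-\eps)u^2\big)$ and $L=\sum_{l=0}^6\ell_lu^l$, where
\begin{align*}
\ell_1&=2a_1c_0=2\eps,\\
\ell_2&=3a_2c_0+a_1c_1-a_0c_2+b_0c_1-b_1c_0=-\eps+O(\eps^2),\\
\ell_3&=2(a_2c_1-a_0c_3+b_0c_2-b_2c_0)=O(\eps^2),\\
\ell_4&=a_2c_2-a_1c_3+3b_0c_3+b_1c_2-b_2c_1=-(2-\delta)\eps+O(\eps^2).
\end{align*}
The remaining coefficients $\ell_0=a_0c_0$, $\ell_5=2b_1c_3$ and $\ell_6=b_2c_3$ are positive and $O(\eps^2)$. Using $C\geq u^2$ and $\sqrt V\geq\eps(1-\eps)u\sqrt{3+u^2}$, we find a constant $c$, independent of $u$ and $\eps$, with
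\[
\frac{G}{\eps u^2}\ \geq\ \Big[\frac2u-1+2u\big(\sqrt{3+u^2}-u\big)\Big]+\delta u^2-c\,\eps\,(1+u^2).
\]
The square bracket is at least $1$. This is clear for $u\leq1$, and for $u\geq1$ it follows from $u\sqrt{3+u^2}\geq u^2+1$. Hence the triple lies in $\mathcal M$ for small $\eps$.

On the other hand, as $\eps\to0$, the polynomial $P(u,s/\eps)$ converges coefficientwise to
\[
u^2+\big(2u-u^2-(2-\delta)u^4\big)s+(3u^4+u^6)s^2 .
\]
The value of $\Lambda$ on this limit is
\[
128+\tfrac24-1-128(2-\delta)+\tfrac38+128=-\tfrac1{16}.
\]
Fix $\eps$ so small that the triple lies in $\mathcal M$ and $\Lambda(P(u,s/\eps))<0$.

For $n>3$, multiply $A$, $B$ and $C$ by $\Pi=(1+\eps'u)^{n-3}$ with $\eps'>0$. The result is a triple of the form \eqref{eq:ABC} with positive coefficients. By \eqref{eq:VL}, both $V$ and $G$ are multiplied by $\Pi^2$, so the triple lies in $\mathcal M$. For small $\eps'$, we still have $\Lambda(P(u,s/\eps))<0$.

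By Theorem~\ref{thm:shape}, this strict inequality holds on a nonempty open subset of the interior of $\mathcal M$. Positive rescalings of $P$ and $s$ preserve the SONC property, and a change of the normalization $c_0$ is such a rescaling. So $P$ is not SONC on the corresponding open set of rate constants.
\end{proof}

\section{Conclusion}

For dual phosphorylation, monostationarity is decided by the sign of $a(\eta)$ and the single inequality \eqref{eq:main}. The four pure covers that stand out in the experiments of Cai, Himmelmann and Ostermann \cite{CHO} are the four groupings behind \eqref{eq:T}, and their circuits combine to the optimal cover of Theorem~\ref{thm:cover}. Its weights necessarily vary with the rate constants.

From three sites on, circuit polynomials miss an open part of the region, whereas the test of Theorem~\ref{thm:univariate} remains exact. For these networks we have not eliminated the variable $u$, and a manageable closed formula, even for $n=3$, remains to be found. A second question is to describe, for multistationary rate constants, the total amounts at which several steady states occur. Formula \eqref{eq:J} is a natural starting point for this.

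\end{document}
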